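# A Short Proof of Uniform Inference for the Desparsified Threshold Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Yan (2023): in a high-dimensional threshold regression, studentized contrasts of the desparsified Lasso are asymptotically normal, and the variance estimator is uniformly consistent. The data may be heavy-tailed and heteroskedastic, and the contrasts may involve a growing number of slopes. I obtain the rate of the threshold estimator without iteration, handle all the Lasso problems with one lemma, and treat the standard error as a Euclidean norm. The argument also closes a gap in the identification step.

JEL classification: C12, C13, C24.

## 1 Introduction

In a threshold regression, the slopes change when an observed variable crosses an unknown level:

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\quad X_i\in\mathbb R^p. \tag{1.1}$$

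For fixed $p$, inference on the slopes can proceed as if $\tau_0$ were known (Chan, 1993; Hansen, 2000). For $p\gg n$, Lee et al. (2016) introduced a weighted Lasso for (1.1) and proved oracle inequalities. Lee et al. (2018) and Kaul et al. (2019) study related multi-step estimators.

The desparsified Lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Caner and Kock (2018) extended it to growing contrasts under moment conditions. Yan (2023, Theorem 4) carried it over to (1.1), with a proof that uses nineteen lemmas and imported nodewise bounds.

The closest later work is Li and Yan (2024). They modify the estimator to cover $\delta_0=0$, and they also treat time series. Neither extension is considered here. Their outline combines threshold rates with local stochastic equicontinuity, under a revised identification condition. I compare with that outline and not with their appendix.

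The proof below uses three lemmas, two textbook inequalities and Lindeberg's theorem. It is shorter for three reasons.

1. Lee et al. (2016) and Yan (2023) improve the slope and threshold bounds alternately, and must show that this recursion terminates. I derive one inequality for the threshold error and solve it.
2. I compare every nodewise regression with a single population target, the one at $\tau_0$. No continuity or sparsity of the inverse covariance at other thresholds is needed, and neither are first-order conditions.
3. The standard error is the norm of a vector in $\mathbb R^n$. One triangle inequality reduces its consistency to a scalar law of large numbers, with no expansion of the sandwich matrix.

Some of Yan's assumptions cannot be taken literally. I read them as his proof uses them, and say so after each one. Under that reading they imply the assumptions below.

Section 2 defines the Lasso, Section 3 gives its rates, and Section 4 states the main theorem. Section 5 concludes, and the Appendix contains the proofs.

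## 2 The Model

### Notation

For $a\in\mathbb R^n$, let $\|a\|_n^2=n^{-1}\sum_i a_i^2$, and let $\circ$ denote the entrywise product. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The vector $v_J$ equals $v$ on $J$ and zero elsewhere. I write wpa1 for "with probability approaching one".

Let $\alpha_0=(\beta_0',\delta_0')'$ and $\mathbf X_i(\tau)=(X_i',X_i'\mathbf 1\{Q_i<\tau\})'$. Stack these rows in $\mathbf X(\tau)$, and set $\hat\Sigma(\tau)=\mathbf X(\tau)'\mathbf X(\tau)/n$. Let $\hat M(\tau)$ and $\hat N(\tau)$ be the sample means of $X_iX_i'\mathbf 1\{Q_i<\tau\}$ and $X_iX_i'\mathbf 1\{Q_i\ge\tau\}$. The expectations of these three matrices at $\tau_0$ are $\Sigma$, $M$ and $N$.

A contrast is a nonrandom $g\in\mathbb R^{2p}$ with $\|g\|_2=1$ and $h$ nonzero entries. Let $H=\{j\le p:g_j\ne0\text{ or }g_{p+j}\ne0\}$. Let $\bar s$ be the largest number of nonzero entries in a row $j\in H$ of $M^{-1}$ or $N^{-1}$.

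### 2.1 Lasso Estimation

Let $\mathbb T=[t_0,t_1]$ with $0<t_0<t_1<1$, let $\mathcal A\subset\mathbb R^{2p}$ be the parameter space, and put $\mathbf D(\tau)=\operatorname{diag}(\hat\Sigma_{jj}(\tau)^{1/2})$. Take $\lambda=C_\lambda\sqrt{\log p/n}$ for a sufficiently large constant $C_\lambda$. The estimator $\hat\alpha(\tau)$ minimizes

$$\|Y-\mathbf X(\tau)\alpha\|_n^2+\lambda\|\mathbf D(\tau)\alpha\|_1 \tag{2.1}$$

over $\mathcal A$, and $\hat\tau$ minimizes the resulting value over $\mathbb T$. Write $\hat\alpha=\hat\alpha(\hat\tau)$, $\hat f=\mathbf X(\hat\tau)\hat\alpha$ and $f_0=\mathbf X(\tau_0)\alpha_0$.

A wrong threshold is described by

$$I_i(\tau)=\mathbf 1\{Q_i<\tau\}-\mathbf 1\{Q_i<\tau_0\},\qquad m_i(\tau)=X_i'\delta_0I_i(\tau),\qquad d(\tau)=|\tau-\tau_0|+s_0\lambda^2,$$

where $s_0$ is the sparsity bound below. Observation $i$ is *misclassified* if $I_i(\tau)\neq0$. For a constant $L$, let $\mathbb T_L=\{\tau\in\mathbb T:|\tau-\tau_0|\le Ls_0\lambda^2\}$.

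## 3 Oracle inequalities

The assumptions are numbered as in Yan (2023). The model may change with $n$, but the constants do not.

**Assumption 1.**

(i) The $(X_i,Q_i,U_i)$ are i.i.d., $Q_i$ is uniform on $(0,1)$, $E(U_i\mid X_i,Q_i)=0$, and $\log n=O(\log p)$.

(ii) $\tau_0\in\mathbb T$, and $\alpha_0$ lies in the set $\mathcal A_{\ell_0}(s_0)$ of $s_0$-sparse $\alpha\in\mathcal A$ with $\|\alpha\|_\infty\le C_1$ and $\delta\ne0$.

(iii) $EU_i^4=O(1)$ and $EX_{ij}^4\le C_2^4$. Both $E[X_{ij}^2\mathbf 1\{Q_i<t_0\}]$ and $N_{jj}$ are at least $C_3^2>0$.

(iv) $F_X=\max_{i,j}|X_{ij}|$ and $F_U=\max_{i,j}|X_{ij}U_i|$ satisfy $EF_X^{12}+EF_U^4=O(n/\log p)$.

The condition on $\log n$ holds in Yan's setting $p\gg n$. The bound on $N_{jj}$ follows from his eigenvalue condition, and (iv) follows from his Assumption 6(i).

**Assumption 2.** $M$ and $N$ are nonsingular. For $c_0=48C_2/C_3$ and some $\kappa>0$, we have $v'\Sigma v\ge\kappa^2\|v_J\|_2^2$ whenever $|J|\le s_0\vee\bar s$ and $\|v\|_1\le c_0\|v_J\|_1$.

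This restricted eigenvalue condition concerns $\tau_0$ only. Yan's Theorem 4 leaves $c_0$ unspecified.

**Assumption 3.** For a constant $K$:

(i) wpa1, $d(\tau)\le K(\|m(\tau)\|_n^2+s_0\lambda^2)$ for all $\tau\in\mathbb T$;

(ii) either (a) $K^{-1}M\preceq N\preceq KM$, or (b) $|\hat\tau-\tau_0|\le K(\|\hat f-f_0\|_n^2+s_0\lambda)$ wpa1.

Part (i) is Yan's identification inequality at the single vector $\alpha_0$. Some slack is necessary, because $m(\tau)=0$ when $\tau$ is very close to $\tau_0$.

Yan states the inequality for $s_0$-sparse vectors but applies it to $\hat\alpha$, which need not be $s_0$-sparse. Li and Yan (2024) therefore assume a version of it on an $\ell_1$-ball. Alternative (b) covers both usages. Alternative (a) makes them unnecessary, and follows from the eigenvalue bounds discussed in Section 4.2.

**Assumption 4.** wpa1, for all $\tau\in\mathbb T$ and $j\le p$,

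$$\frac1n\sum_iX_{ij}^2|I_i(\tau)|\le Kd(\tau), \tag{3.1}$$

$$\|\delta_0\|_1\Big|\frac1n\sum_iU_iX_{ij}I_i(\tau)\Big|\le K\lambda\sqrt{d(\tau)}. \tag{3.2}$$

These are Yan's (3.5) and (3.6), with one constant for all radii as in his iteration. I need only radii of at least $s_0\lambda^2$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $s_0^2\lambda\to0$, and fix $L$. There is a constant $C$ such that, wpa1,*

*(i) $\|\mathbf X(\tau)(\hat\alpha(\tau)-\alpha_0)\|_n^2+\lambda\|\hat\alpha(\tau)-\alpha_0\|_1\le Cs_0\lambda^2$ for all $\tau\in\mathbb T_L$;*

*(ii) $\|\hat f-f_0\|_n^2+\lambda\|\hat\alpha-\alpha_0\|_1+|\hat\tau-\tau_0|\le Cs_0\lambda^2$.*

## 4 The Desparsified Lasso

### 4.1 Constructing the Approximate Inverse

Yan's estimator runs the nodewise Lasso of Meinshausen and Bühlmann (2006) in each regime. For $\hat G\in\{\hat M(\tau),\hat N(\tau)\}$ and $j\le p$, let

$$\hat z^2=\min_{c\in\mathbb R^p:\,c_j=1}\Big\{c'\hat Gc+\lambda\sum_{l\ne j}\hat G_{ll}^{1/2}|c_l|\Big\}, \tag{4.1}$$

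and let $\hat c$ be a minimizer. Using a different large constant in this penalty changes nothing below. Take $\hat c'/\hat z^2$ as row $j$ of $\hat A(\tau)$ if $\hat G=\hat M(\tau)$, and of $\hat B(\tau)$ otherwise. Define

$$\hat\Theta(\tau)=\begin{bmatrix}\hat B(\tau)&-\hat B(\tau)\\-\hat B(\tau)&\hat A(\tau)+\hat B(\tau)\end{bmatrix}.$$

The same formula with $A=M^{-1}$ and $B=N^{-1}$ gives $\Theta=\Sigma^{-1}$.

The population version of (4.1), for $G\in\{M,N\}$, is $\theta=G^{-1}e_j$, $z^2=1/\theta_j$ and $c=z^2\theta$. The nodewise error $\xi_i$ is $X_i'c$ times the indicator of the corresponding true regime.

**Assumption 5.** With maxima also taken over $j\in H$ and both regimes, $\max_lE(\xi_iX_{il})^2=O(1)$ and $E\max_{i,l}(\xi_iX_{il})^2=O(n/\log p)$.

These are the two bounds used by the maximal inequality in Yan's Lemma 13. His printed condition $E(\xi_i\mid X_i,Q_i)=0$ would force $\xi_i=0$, so I omit it. For bounded $\bar s$, Assumption 5 follows from Assumptions 1 and 2.

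### 4.2 Inference

With $\hat U(\tau)=Y-\mathbf X(\tau)\hat\alpha(\tau)$, define

$$\hat a(\tau)=\hat\alpha(\tau)+\hat\Theta(\tau)\mathbf X(\tau)'\hat U(\tau)/n,\qquad \hat\Sigma_{xu}(\tau)=\frac1n\sum_i\mathbf X_i(\tau)\mathbf X_i(\tau)'\hat U_i(\tau)^2.$$

Put $\hat w(\tau)=\hat\Theta(\tau)'g$ and $\hat V(\tau)=\hat w(\tau)'\hat\Sigma_{xu}(\tau)\hat w(\tau)$. The test statistic is

$$T(\tau)=\sqrt n\,g'(\hat a(\tau)-\alpha_0)\big/\hat V(\tau)^{1/2}.$$

Finally, let $w=\Theta g$ and $\zeta_i=w'\mathbf X_i(\tau_0)U_i$. Then $V=E\zeta_i^2=g'\Theta\Sigma_{xu}\Theta g$, where $\Sigma_{xu}=E[\mathbf X_i(\tau_0)\mathbf X_i(\tau_0)'U_i^2]$.

**Assumption 6.**

(i) $s_0^2\sqrt{h\bar s}\,\log p/\sqrt n\to0$ and $h\bar ss_0\sqrt{\log p/n}\to0$.

(ii) $V$ is bounded away from zero and infinity.

Part (i) keeps one of Yan's five rate conditions, weakens another, and drops the rest.

Yan writes his Assumption 6(iii) in restricted-eigenvalue notation. His proof uses it as two-sided bounds on the ordinary eigenvalues of $\Sigma$ and $\Sigma_{xu}$, as in Caner and Kock (2018); see his (8.84) and Step 3 of his Lemma 19. I read it in the same way. It then implies Assumptions 2, 3(ii)(a) and 6(ii).

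**Lemma 1.** *Under Assumptions 1–6, for each $L$ there is a $C$ such that, wpa1, for all $\tau\in\mathbb T_L$,*

$$\|w\|_1+\|\hat w(\tau)\|_1\le C\sqrt{h\bar s},\qquad \|\hat w(\tau)-w\|_1\le C\sqrt h\,\bar s\lambda,\qquad \|\mathbf X(\tau)(\hat w(\tau)-w)\|_n\le C\sqrt{h\bar s}\,\lambda.$$

**Theorem 2.** *Under Assumptions 1–6, $T(\hat\tau)\xrightarrow{d}N(0,1)$. Moreover, for each $L$,*

$$\sup_{\tau\in\mathbb T_L}\Big|\sqrt n\,g'(\hat a(\tau)-\alpha_0)-\frac1{\sqrt n}\sum_i\zeta_i\Big|=o_p(1), \tag{4.2}$$

$$\sup_{\alpha_0\in\mathcal A_{\ell_0}(s_0)}\ \sup_{\tau\in\mathbb T_L}|\hat V(\tau)-V|=o_p(1). \tag{4.3}$$

This contains both conclusions of Yan's Theorem 4. His proviso that the thresholded estimate of $\delta_0$ be nonzero holds wpa1, since Theorem 1 and (6.5) give $\|\hat\delta\|_\infty/\lambda\to\infty$ in probability. His Theorem 5 also follows.

**Corollary 1.** *Over any class of models in which Assumptions 1–6 hold uniformly, $P\{T(\tau)\le t\}\to\Phi(t)$ uniformly in $t$, in $\tau\in\mathbb T_L$ and in the model. The same holds for $T(\hat\tau)$. Taking $g=e_j$ gives confidence intervals with uniformly correct asymptotic coverage and length $O_p(n^{-1/2})$.*

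The last result is not used in the proof. It shows that restricted eigenvalues and identification over sparse vectors would not suffice.

**Proposition 1.** *There are models that satisfy Assumptions 1–6 except 3(ii), together with Yan's restricted eigenvalue bounds and his identification inequality for all $s_0$-sparse $\alpha$ and $|\tau-\tau_0|\ge\lambda^2$, in which $T(\hat\tau)\to\infty$ in probability.*

## 5 Conclusion

Once the threshold error is $o(1/s_0)$, one inequality improves it to $O(s_0\log p/n)$. At that distance, misclassification perturbs each Lasso score by less than the penalty level. Inference then reduces to a central limit theorem and a law of large numbers for the scalars $\zeta_i$.

## 6 Appendix

Below, $a\lesssim b$ means $a\le Cb$ wpa1, with one constant for all $\tau$ and $j$ under consideration. Assumption 6(i) gives $s_0^2\lambda\to0$, $h\bar ss_0\lambda\to0$ and $\lambda=o(n^{-1/4})$. Assumption 1(iv) gives $EF_X^2\lesssim\lambda^{-1/3}$ and $EF_U^2\lesssim\lambda^{-1}$.

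### 6.1 Preliminary Results

Write $\bar W$ for a sample mean. Bernstein's inequality says that, for i.i.d. scalars with $|W_i|\le T$ and $EW_i^2\le\sigma^2$,

$$P(|\bar W-E\bar W|>t)\le2\exp\{-nt^2/(2\sigma^2+4Tt/3)\}.$$

Nemirovski's inequality (Bühlmann and van de Geer, 2011, Lemma 14.24) says that, for independent $W_i\in\mathbb R^k$,

$$E\|\bar W-E\bar W\|_\infty\le\sqrt{8\log(2k)/n}\;E\max_l\Big(\frac1n\sum_iW_{il}^2\Big)^{1/2}. \tag{6.1}$$

**Lemma 2.** *Let $b=\sqrt{\log p/n}$ with $p\to\infty$. Let $W_i\in\mathbb R^k$ be i.i.d., with $\log k=O(\log p)$, $\max_lEW_{il}^2\le\sigma^2=O(1)$ and $E\max_{i,l}W_{il}^2=O(b^{-2})$. Then $\|\bar W-E\bar W\|_\infty\lesssim b$.*

*Proof.* Choose a constant $C$ so that $T=C/b$ satisfies $P(\max_i\|W_i\|_\infty>T)\le1/2$. By independence, $nP(\|W_1\|_\infty>T)\le\log2$. Hence only $O_p(1)$ of the vectors exceed $T$, and each has size $O_p(1/b)$.

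Set all entries exceeding $T$ in absolute value to zero. This changes $\bar W$ by $O_p(1/(nb))=o_p(b)$, and changes $E\bar W$ by at most $\sigma^2/T=O(b)$. By Bernstein's inequality, some truncated mean deviates by more than $xb$ with probability at most $2k\exp\{-x^2\log p/(2\sigma^2+4Cx/3)\}$. This tends to zero for a large constant $x$. ∎

Apply Lemma 2 to $X_{ij}U_i\mathbf 1\{Q_i<t\}$, with $t$ ranging over the multiples of $n^{-3}$ in $[0,1]$. No two $Q_i$ are within $n^{-3}$ of each other, wpa1, so this grid produces every split of the sample. For large $C_\lambda$ we get, wpa1,

$$\sup_{\tau\in\mathbb T}\|\mathbf X(\tau)'U/n\|_\infty\le C_3\lambda/16. \tag{6.2}$$

Next apply it to $X_{ij}X_{il}\mathbf 1\{Q_i<t\}$ for $t\in\{t_0,\tau_0,1\}$. Together with (3.1) and Cauchy–Schwarz, this gives

$$\|\hat\Sigma(\tau)-\Sigma\|_\infty\lesssim\lambda+d(\tau),\qquad \|\mathbf X(\tau)'m(\tau)/n\|_\infty\lesssim s_0d(\tau). \tag{6.3}$$

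It also places the weights in (2.1) for $\tau\in\mathbb T$, and those in (4.1) for $\tau\in\mathbb T_L$, in $[C_3/2,2C_2]$ wpa1.

By (3.1) and the triangle inequality, for all $v$ and $\tau,\tau'\in\mathbb T$,

$$\|I(\tau)\circ\mathbf X(\tau')v\|_n^2\le Kd(\tau)\|v\|_1^2,\qquad \|m(\tau)\|_n^2\le Kd(\tau)\|\delta_0\|_1^2. \tag{6.4}$$

Combining the last bound with Assumption 3(i), at the endpoint of $\mathbb T$ farther from $\tau_0$, gives

$$\|\delta_0\|_1\gtrsim1. \tag{6.5}$$

The next lemma is the cone argument of Bickel et al. (2009), with a remainder handled as in Lee et al. (2016).

**Lemma 3.** *Let $G\in\{\Sigma,M,N\}$, let $D$ be diagonal with entries in $[C_3/2,2C_2]$, and let $\gamma$ be $k$-sparse with $k\le s_0\vee\bar s$. Suppose that $R,r\ge0$ and $v$ satisfy*

$$R^2+\lambda\|D(\gamma+v)\|_1\le\lambda\|D\gamma\|_1+\tfrac\lambda2\|Dv\|_1+r, \tag{6.6}$$

$$v'Gv\le R^2+o(1/k)\|v\|_1^2. \tag{6.7}$$

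*Under Assumption 2, $R^2+\lambda\|v\|_1\lesssim k\lambda^2+r$.*

*Proof.* Let $J$ be the support of $\gamma$. By (6.6),

$$R^2+\tfrac\lambda2\|Dv\|_1\le2\lambda\|Dv_J\|_1+r.$$

If $\lambda\|Dv_J\|_1\le r$, we are done. Otherwise $R^2\lesssim\lambda\|v\|_1$ and $\|Dv\|_1\le6\|Dv_J\|_1$, so $\|v\|_1\le(c_0/2)\|v_J\|_1$.

Apply Assumption 2 to $v$, $(0',v')'$ or $(v',-v')'$, according as $G$ is $\Sigma$, $M$ or $N$. This gives

$$\|v\|_1^2\lesssim k\|v_J\|_2^2\lesssim k\,v'Gv\le kR^2+o(1)\|v\|_1^2.$$

Hence $\|v\|_1^2\lesssim k\lambda\|v\|_1$, and the claim follows. ∎

In each application, the term $\frac\lambda2\|Dv\|_1$ bounds $2|v'S|$ for a score $S$ with $\|S\|_\infty\le C_3\lambda/8$.

### 6.2 Proofs for Section 3

*Proof of Theorem 1(i).* Let $\tau\in\mathbb T_L$ and $v=\hat\alpha(\tau)-\alpha_0$. Write $Y=\mathbf X(\tau)\alpha_0+U-m(\tau)$ and treat $m(\tau)$ as additional noise (compare Kaul et al., 2019). By (6.2) and (6.3),

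$$\|\mathbf X(\tau)'(U-m(\tau))/n\|_\infty\le C_3\lambda/16+O(s_0^2\lambda^2)\le C_3\lambda/8.$$

Comparing (2.1) at $\hat\alpha(\tau)$ and $\alpha_0$ therefore gives (6.6) with $\gamma=\alpha_0$, $R=\|\mathbf X(\tau)v\|_n$ and $r=0$. Condition (6.7) follows from (6.3), so Lemma 3 applies with $k=s_0$. The events used here do not depend on $\alpha_0$. ∎

*Proof of Theorem 1(ii).* Write $v=\hat\alpha-\alpha_0$, $R=\|\hat f-f_0\|_n$, $d=d(\hat\tau)$ and $D=\mathbf D(\hat\tau)$. Note that $\hat f-f_0=\mathbf X(\hat\tau)v+m(\hat\tau)$.

**Step 1: a crude bound.** As in Lee et al. (2016), compare (2.1) at $(\hat\alpha,\hat\tau)$ and $(\alpha_0,\tau_0)$:

$$R^2+\lambda\|D\hat\alpha\|_1\le\lambda\|\mathbf D(\tau_0)\alpha_0\|_1+2U'\mathbf X(\hat\tau)v/n+2U'm(\hat\tau)/n.$$

The weights are bounded below, so (3.1) gives $\|D-\mathbf D(\tau_0)\|_\infty\lesssim d$. Using (6.2) and (3.2), we obtain (6.6) with

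$$r\lesssim\lambda\sqrt d+s_0\lambda d. \tag{6.8}$$

Now insert $d\le2$ and $\|Dv\|_1\le\|D\hat\alpha\|_1+\|D\alpha_0\|_1$ in (6.6). This gives

$$R^2\lesssim s_0\lambda,\qquad\|v\|_1\lesssim s_0. \tag{6.9}$$

**Step 2: $|\hat\tau-\tau_0|<\sqrt\lambda$ wpa1.** Under Assumption 3(ii)(b), this follows from (6.9), because $s_0\lambda=o(\sqrt\lambda)$.

Assume (a) instead, and put $\tau_1=\tau_0+\sqrt\lambda$. To exclude $\hat\tau\ge\tau_1$, we may suppose $\tau_1\in\mathbb T$. Let

$$\chi_i=m_i(\tau_1)-X_i'\pi\,\mathbf 1\{Q_i<\tau_1\}$$

be the residual from the population projection of $m_i(\tau_1)$ on $X_i\mathbf 1\{Q_i<\tau_1\}$, and let $\rho^2=E\chi_i^2$. Then $\chi_i$ vanishes for $Q_i\ge\tau_1$, and

$$E\chi_iX_i=0,\qquad E\chi_im_i(\tau_1)=\rho^2.$$

For $Q_i<\tau_0$ we have $\chi_i=-X_i'\pi$, so $\pi'M\pi\le\rho^2$. Assumption 3(i) and (a) then give

$$\sqrt\lambda\lesssim E\|m(\tau_1)\|_n^2\le2\rho^2+2\pi'(M+N)\pi\lesssim\rho^2. \tag{6.10}$$

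Suppose $\hat\tau\ge\tau_1$. For $Q_i<\tau_1$ we then have $(\hat f-f_0)_i=X_i'u+m_i(\tau_1)$, where $u$ is the sum of the two halves of $v$. With $W_i=\chi_i\,(X_i',X_i'I_i(\tau_1))'$, it follows that

$$\chi'(\hat f-f_0)/n=\rho^2+(u',\delta_0')(\bar W-E\bar W).$$

The left side is at most $\|\chi\|_nR=O_p(\rho\sqrt{s_0\lambda})$. By (6.1),

$$E\|\bar W-E\bar W\|_\infty\lesssim\lambda E(F_X\|\chi\|_n)\lesssim\rho\lambda^{5/6}.$$

Since $\|u\|_1+\|\delta_0\|_1\lesssim s_0$, the event $\hat\tau\ge\tau_1$ forces

$$\rho\le O_p\big(\sqrt{s_0\lambda}+s_0\lambda^{5/6}\big)=o_p(\lambda^{1/4}).$$

By (6.10), its probability tends to zero.

For the other side, take $\tau_1=\tau_0-\sqrt\lambda$, project on $X_i\mathbf 1\{Q_i\ge\tau_1\}$, let $u$ be the first half of $v$, and exchange $M$ and $N$.

**Step 3: the rate.** Step 2 gives $s_0d=o(1)$. On correctly classified observations, $\mathbf X(\tau_0)v$ equals $\hat f-f_0$. Hence, by (6.3) and (6.4),

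$$v'\Sigma v\le R^2+C(\lambda+d)\|v\|_1^2,$$

which is (6.7). Lemma 3 and (6.8) give

$$R^2+\lambda\|v\|_1\lesssim s_0\lambda^2+\lambda\sqrt d+s_0\lambda d. \tag{6.11}$$

In particular, $\|v\|_1=o(1)$.

The vector $m(\hat\tau)=\hat f-f_0-\mathbf X(\hat\tau)v$ is supported on the misclassified observations. So (6.4) gives $\|m(\hat\tau)\|_n^2\le2R^2+2Kd\|v\|_1^2$. By Assumption 3(i) and (6.11),

$$d\lesssim s_0\lambda^2+\lambda\sqrt d+o(d).$$

Therefore $d\lesssim s_0\lambda^2$. Substituting this into (6.11) completes the proof. ∎

### 6.3 Proof for the Nodewise Regression Estimator

*Proof of Lemma 1.* Fix $j\in H$, a regime, and $\tau\in\mathbb T_L$. Apply Assumption 2 as in Lemma 3, with $J$ the support of $\theta$:

$$\kappa^2\|\theta\|_2^2\le\theta'G\theta=\theta_j\le\|\theta\|_2.$$

Also $1=(e_j'G\theta)^2\le G_{jj}\theta_j$. Hence $\kappa^2\le z^2\le C_2^2$ and $\|\theta\|_1+\|c\|_1\lesssim\sqrt{\bar s}$.

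At $\tau_0$, the vector $\hat Gc$ is the sample mean of $X_i\xi_i$, and its expectation is $z^2e_j$. By (3.1), moving to $\tau$ changes each entry by $O(s_0\lambda^2\sqrt{\bar s})=o(\lambda)$. Lemma 2 and Assumption 5 thus give, for large $C_\lambda$,

$$\|\hat Gc-z^2e_j\|_\infty\le C_3\lambda/8 \tag{6.12}$$

wpa1, simultaneously in $j$, $\tau$ and the regime.

Let $u=\hat c-c$, so that $u_j=0$. Comparing (4.1) at $\hat c$ and $c$ gives (6.6) with $\gamma=c$, $v=u$, $R^2=u'\hat Gu$ and $r=0$. Condition (6.7) follows from (6.3) and $\bar s\lambda\to0$. By Lemma 3,

$$u'\hat Gu+\lambda\|u\|_1\lesssim\bar s\lambda^2.$$

Expanding (4.1) around $c$ and using (6.12), both $c'\hat Gc$ and $\hat z^2$ equal $z^2+O(\sqrt{\bar s}\,\lambda)$. The row error

$$\hat c/\hat z^2-\theta=u/\hat z^2+(\hat z^{-2}-z^{-2})c$$

therefore has $\ell_1$-norm $O(\bar s\lambda)$ and $\hat G$-seminorm $O(\sqrt{\bar s}\,\lambda)$.

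Split $g$ into halves $g^\beta$ and $g^\delta$, and put $x=(\hat A-A)'g^\delta$ and $y=(\hat B-B)'(g^\beta-g^\delta)$. Then $\hat w-w=(y',x'-y')'$ and

$$\|\mathbf X(\tau)(\hat w-w)\|_n^2=x'\hat M(\tau)x+y'\hat N(\tau)y.$$

Summing the row bounds with $\|g\|_1\le\sqrt h$ proves all three claims. ∎

### 6.4 Proofs for Theorem 2 and Corollary 1

Let $\tau\in\mathbb T_L$, and suppress it in $\hat w$, $\hat U$ and $m$. Put

$$v=\hat\alpha(\tau)-\alpha_0,\qquad q=\mathbf X(\tau)(\hat w-w),\qquad \ell=(\mathbf X(\tau)-\mathbf X(\tau_0))w.$$

Then

$$\mathbf X(\tau)\hat w=\mathbf X(\tau_0)w+\ell+q,\qquad \hat U=U-m-\mathbf X(\tau)v. \tag{6.13}$$

By Cauchy–Schwarz, $\|q\circ U\|_n^2\le\|q\|_\infty\|q\|_n\|U\circ U\|_n$. The last factor has bounded expectation. Lemma 1 and $\|q\|_\infty\le F_X\|\hat w-w\|_1$ give

$$\omega:=\sup_{\tau\in\mathbb T_L}\|q\|_\infty\|q\|_n=O_p(h\bar s^{3/2}\lambda^{11/6})=o_p(\lambda^{1/3}), \tag{6.14}$$

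where the last step uses $h\bar s\lambda\to0$.

**Step 1: the numerator.** By (6.13),

$$g'(\hat a(\tau)-\alpha_0)-\bar\zeta=(g-\hat\Sigma(\tau)\hat w)'v-\frac{\hat w'\mathbf X(\tau)'m}{n}+\frac{\ell'U}n+\frac{q'U}n.$$

By (6.3) and Lemma 1, the vector

$$g-\hat\Sigma(\tau)\hat w=(\Sigma-\hat\Sigma(\tau))w-\mathbf X(\tau)'q/n$$

has entries of order $\sqrt{h\bar s}\,\lambda$. Apply Hölder's inequality to the first three terms, using respectively Theorem 1(i), (6.3), and (3.2) with (6.5). Their sum is bounded by a constant times

$$\sqrt{h\bar s}\,(s_0+s_0^2+\sqrt{s_0})\lambda^2=o(n^{-1/2}).$$

For the last term, condition on $\mathcal F=\sigma(X_i,Q_i:i\le n)$, as is usual for the desparsified Lasso. The fitted values and the minimum in (4.1) are unique. Hence $q$ is $\mathcal F$-measurable and takes at most $n+1$ values as $\tau$ varies. Given $\mathcal F$, the $U_i$ are independent and centered, so (6.1) gives

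$$E\Big[\sup_{\tau\in\mathbb T_L}\frac{|q'U|}{\sqrt n}\,\Big|\,\mathcal F\Big]\le\sqrt{8\omega\log(2n+2)}\;E\big[\|U\circ U\|_n^{1/2}\mid\mathcal F\big].$$

This is $o_p(1)$ by (6.14) and $\lambda=o(n^{-1/4})$. The conditional Markov inequality proves (4.2).

**Step 2: the denominator.** We have $\hat V(\tau)^{1/2}=\|\mathbf X(\tau)\hat w\circ\hat U\|_n$. By (6.13) and the triangle inequality,

$$\big|\hat V(\tau)^{1/2}-\|\zeta\|_n\big|\le\|q\circ U\|_n+\|\ell\circ U\|_n+F_X\|\hat w\|_1\|m+\mathbf X(\tau)v\|_n.$$

The first term is $o_p(1)$ by (6.14).

For the second, $\ell_i=0$ unless $Q_i\in\mathbb T_L$, which holds for a fraction $O_p(s_0\lambda^2)$ of the sample. Its square is therefore at most

$$\|w\|_1^2F_U^2\,O_p(s_0\lambda^2)=O_p(h\bar ss_0\lambda)=o_p(1).$$

By (6.4) and Theorem 1(i), the square of the third term is of order

$$h\bar ss_0^3\lambda^{5/3}=(h\bar ss_0^4\lambda^2)^{2/3}(h\bar ss_0\lambda)^{1/3}\to0$$

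in probability. These bounds, and the events on which they hold, do not depend on $\tau$ or $\alpha_0$.

**Step 3: the scalar limits.** We have

$$E\max_i\zeta_i^2\le\|w\|_1^2EF_U^2\lesssim h\bar s/\lambda=o(n).$$

Fix $\epsilon>0$ and put $t=\epsilon\sqrt n$. The events "$i$ is the only index with $|\zeta_i|>t$" are disjoint, so

$$E\max_i\zeta_i^2\ge nE[\zeta_1^2\mathbf 1\{|\zeta_1|>t\}]\;P\big(\max_i|\zeta_i|\le t\big).$$

The last probability tends to one. Thus $E[\zeta_1^2\mathbf 1\{|\zeta_1|>t\}]\to0$. By Assumption 6(ii), Lindeberg's theorem gives $\sqrt n\,\bar\zeta/\sqrt V\xrightarrow{d}N(0,1)$.

The sample mean of $\zeta_i^2\mathbf 1\{|\zeta_i|\le t\}$ has variance at most $\epsilon^2V$, and the remaining part has vanishing expectation. Hence $\|\zeta\|_n^2-V=o_p(1)$. With Step 2, this proves (4.3).

By Theorem 1(ii), $\hat\tau\in\mathbb T_L$ wpa1 for some $L$. Slutsky's lemma now gives $T(\hat\tau)\xrightarrow{d}N(0,1)$. ∎

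*Proof of Corollary 1.* The proof above applies along every sequence of models in the class and every sequence $\tau_n\in\mathbb T_L$. Convergence to the continuous distribution function $\Phi$ is uniform in $t$. The bound on the lengths follows from (4.3). ∎

### 6.5 Proof of Proposition 1

Take $p=n^2$, $\mathcal A=[-2,2]^{2p}$, $\mathbb T=[1/9,8/9]$ and $\tau_0=4/9$. Let $U,\varepsilon_1,\dots,\varepsilon_p$ be independent random signs, independent of $Q$, and put $S=\varepsilon_1+\dots+\varepsilon_9$.

Let $0\le\psi\le1$ be continuous, zero outside $[1/9,4/9]$, and one on that interval except for a set of length $n^{-2}$. No observation falls in the exceptional set, wpa1. Define

$$X^{(j)}=\varepsilon_j\ \ (j\le10),\qquad X^{(j)}=\varepsilon_j+S\psi(Q)\ \ (j>10).$$

Let $\beta_0=0$, $X'\delta_0=S+n^{-1/3}\varepsilon_{10}$, $s_0=10$ and $g=e_{10}$.

**The assumptions.** All variables are bounded, $\Sigma_{xu}=\Sigma$, and $h=\bar s=1$. Since $X=\varepsilon$ for $Q\notin\mathbb T$, the smallest eigenvalue of $E\hat\Sigma(\tau)$ is bounded below on $\mathbb T$. Its entries are bounded, which gives Yan's upper restricted bound of order $\bar s=1$.

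By Bernstein's inequality at dyadic radii, the number of misclassified observations is of order $n|\tau-\tau_0|$, uniformly for $|\tau-\tau_0|\ge\lambda^2$. This gives (3.1) and, because $|X'\delta_0|\ge1/2$, Assumption 3(i). Hoeffding's inequality given $\mathcal F$, with a union bound, gives (3.2).

For any $(\alpha,\tau)$, put $v=\alpha-\alpha_0$ and $R=\|\mathbf X(\tau)\alpha-f_0\|_n$. Lemma 2, applied to $\varepsilon_j\varepsilon_l$ on each side of $\mathbb T$, gives

$$\|v\|_2^2\lesssim R^2+\lambda\|v\|_1^2. \tag{6.15}$$

If $\alpha$ is $s_0$-sparse, this yields $\|v\|_1\lesssim R$, and so $\|m(\tau)\|_n\le R+10\|v\|_1\lesssim R$. The sparse identification inequality follows.

**The threshold estimator.** By (6.9), which does not use Assumption 3(ii), and (6.15), we have $\|\hat\alpha-\alpha_0\|_2=o_p(1)$. Kolmogorov's inequality gives $\sup_\tau|U'm(\tau)/n|=O_p(n^{-1/2})$. Let $J$ be the support of $\alpha_0$. By (6.2), the minimum of (2.1) exceeds $\|U\|_n^2$ by at least

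$$\lambda\|\mathbf D(\hat\tau)\alpha_0\|_1-\tfrac32\lambda\|\mathbf D(\hat\tau)(\hat\alpha-\alpha_0)_J\|_1-o_p(\lambda)=\lambda\big(9\sqrt{\hat\tau}+o_p(1)\big).$$

Now take $\tau=1/9$ and $\delta=\delta_0$, and let $\beta$ average the covariates with $j>10$. The squared prediction error is $O_p(n^{-2/3})$. The criterion therefore exceeds $\|U\|_n^2$ by $\lambda(9\cdot\frac13+2+o_p(1))$. Hence $9\sqrt{\hat\tau}\le5+o_p(1)$, so $\hat\tau<1/3$ wpa1.

**The statistic.** The sample means of $\varepsilon_{10}X^{(l)}\mathbf 1\{Q\ge\tau\}$ for $l\ne10$ are $O(\sqrt{\log p/n})$ uniformly in $l$ and $\tau$, as in (6.2). For large $C_\lambda$, the upper-regime solution of (4.1) with $j=10$ is then $\hat c=e_{10}$. Since $\|\hat\alpha\|_1\lesssim1$,

$$g'\hat a(\hat\tau)=n^{-1/3}\,\frac{\tau_0-\hat\tau}{1-\hat\tau}+O_p(\lambda),\qquad \hat V(\hat\tau)\lesssim\|\hat U(\hat\tau)\|_n^2\lesssim1.$$

As $g'\alpha_0=0$, we conclude that $T(\hat\tau)\to\infty$ in probability. ∎
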